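\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Et}[1]{\mathbb{E}_\theta\left[#1\right]}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[A short proof of the CLT for multiplicative class functions]
{A short proof of the central limit theorem for multiplicative class functions on the symmetric group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeindler showed that, under the Ewens measure, the logarithm of the multiplicative class function of a real analytic function $f$ is asymptotically normal at a point $x$ of the unit circle. Here either $x$ is of finite type and $f$ vanishes only at roots of unity, or $x$ is a root of unity and $f$ vanishes at no power of $x$. We give a short, self-contained proof of this theorem, including the covariance of the real and the imaginary part. The Feller coupling is replaced by two differentiations of a generating function, which treat all parameters $\theta>0$ at once. The only input from number theory is Dirichlet's approximation theorem.
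\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Keating and Snaith \cite{KS} proved that the logarithm of the characteristic polynomial of a Haar unitary matrix, at a fixed point of the unit circle, has Gaussian fluctuations of order $\sqrt{\log n}$. Hambly, Keevash, O'Connell and Stark \cite{HKOS} found the same behavior for uniform permutation matrices at points of finite type, treating the real and the imaginary part separately. Zeindler \cite{Z} obtained the joint limit, and extended it to the Ewens measure and to the multiplicative class functions of \cite{DeZ}. His result is Theorem~\ref{thm_main} below, and the purpose of this paper is to prove it in a simpler way.

The proof in \cite{Z} rests on two groups of tools. The first is the Feller coupling, together with the theorem that its spacing counts are independent Poisson variables and with bounds for the coupling error \cite{ABT}. The case $\theta<1$ requires an argument of its own there. The second is discrepancy theory: the Erd\H{o}s--Tur\'an inequality, Koksma's inequality, and a variant of the latter for singular functions. Dang and Zeindler \cite{DaZ} later generalized the theorem. Their probabilistic step is shorter, thanks to results from \cite{BD,HNNZ}, but they rely on both groups of tools as well.

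There is also an analytic approach to such limit theorems, through the mean value theorems of Manstavi\v{c}ius \cite{M96,M02} and Zacharovas \cite{Za1,Za2}. The closest to our work is \cite[Theorem~1.3]{Za1}. It is deduced from a quantitative Tauberian theorem for Ces\`aro means, which is in turn proved by singularity analysis.

None of these results is used here. Our proof differs from the earlier ones in the following points.
\begin{itemize}
\item We compare the cycle counts with Poisson variables by differentiating one generating function in each of its two variables (Theorem~\ref{thm_mean}). This needs no coupling, no contour integral and no Tauberian theorem, and the argument is the same for all $\theta>0$.
\item We get the required averages of $\log f(x^m)$ from one rational approximation and one truncation in height. We need no exponential sums, no estimate of a total variation, and no separate case for functions with zeros.
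\end{itemize}

The main new element is the proof of Theorem~\ref{thm_mean}. Its statement is a variant of Zacharovas' theorem, which would serve equally well for the application. The recurrence \eqref{eq_recurrence} is standard, and the interpolation is in the spirit of the proofs of covariance identities for infinitely divisible laws, see \cite{HPS}. The arguments of Section~\ref{sec_prelim} are classical. Cutting a sequence into blocks whose length is the denominator of a good approximation is a standard way to bound its discrepancy, and the integration over level sets is a form of Koksma's argument; see \cite[Chapter~2]{KN}.

We take for granted only textbook facts: Cauchy's formula for the size of a conjugacy class, the order of growth of a binomial coefficient, Dirichlet's approximation theorem, the local behavior of an analytic function at a zero, and L\'evy's continuity theorem. The Wasserstein estimates in \cite[Section~6]{Z} are separate theorems and are not treated here.

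Section~\ref{sec_def} contains the definitions and the statement of the main theorem. Section~\ref{sec_prelim} deals with averages along the sequence $(\{mt\})_{m\geq1}$ and Section~\ref{sec_mean} with the comparison with Poisson variables. The two are put together in Section~\ref{sec_proof}.

\section{Definitions and main theorem}
\label{sec_def}

\subsection{The symmetric group $S_n$}

For $\sigma\in S_n$, let $C_m=C_m(\sigma)$ be the number of cycles of length $m$. Throughout, $\theta>0$ is fixed and
\begin{align}
\label{eq_h}
h_k:=\frac{\theta(\theta+1)\cdots(\theta+k-1)}{k!}
=\prod_{j=1}^k\Bigl(1+\frac{\theta-1}{j}\Bigr)
\asymp (k+1)^{\theta-1}\qquad (k\geq 0),
\end{align}
where the implied constants depend only on $\theta$.

\begin{definition}
The Ewens measure with parameter $\theta$ gives $\sigma\in S_n$ the probability $\theta^{C_1+\dots+C_n}/(n!\,h_n)$. We write $\mathbb{E}_\theta$ for the corresponding expectation.
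\end{definition}

By Cauchy's formula, exactly $k!/\prod_m m^{c_m}c_m!$ elements of $S_k$ have the cycle counts $(c_m)$, provided that $\sum_m mc_m=k$. Expanding the exponential, we therefore have for $z_1,\dots,z_n\in\C$ and $0\leq k\leq n$
\begin{align}
\label{eq_cycle_index}
[y^k]\exp\Bigl(\theta\sum_{m=1}^n \frac{z_m}{m}\,y^m\Bigr)
=h_k\,\Et{\prod_{m=1}^k z_m^{C_m}},
\end{align}
where $[y^k]$ extracts the coefficient of $y^k$ and the expectation is taken on $S_k$.

\subsection{Definition of $W^n(f)$}

Let $S^1$ be the unit circle in $\C$. We call $f:S^1\to\C$ real analytic if $s\mapsto f(e^{2\pi i s})$ is real analytic on $\R$. We always take $\log z=\log|z|+i\arg z$ with $\arg z\in(-\pi,\pi]$.

\begin{definition}
Let $f:S^1\to\C$ be real analytic and let $x\in S^1$ satisfy $f(x^m)\neq0$ for all $m\geq1$. The multiplicative class function of $f$ and its logarithm are
\begin{align}
W^n(f)(x):=\prod_{m=1}^n f(x^m)^{C_m},\qquad
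w^n(f)(x):=\sum_{m=1}^n C_m\log f(x^m).
\end{align}
\end{definition}

For $f(z)=1-z$, the function $W^n(f)(x)$ is the characteristic polynomial $\det(I-x\sigma)$ of the permutation matrix of $\sigma$.

\subsection{The main theorem}

We write $\{s\}$ for the fractional part of $s\in\R$ and $\norm{s}$ for the distance from $s$ to $\Z$.

\begin{definition}
The point $x=e^{2\pi i t}$, and also the number $t$, is of finite type if there are $c>0$ and $\gamma\geq1$ with
\begin{align}
\label{eq_type}
\norm{mt}\geq c\,m^{-\gamma}\qquad\text{for all } m\geq1.
\end{align}
\end{definition}

Asking for $\gamma\geq1$ is no restriction, since \eqref{eq_type} remains true when $\gamma$ is increased. A point of finite type is not a root of unity.

\begin{definition}
Let $\mu$ be the uniform probability measure on $\{x,x^2,\dots,x^p\}$ if $x$ is a root of unity of order $p$, and the uniform probability measure on $S^1$ otherwise. We put $m(f)(x):=\int\log f\,d\mu$.
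\end{definition}

\begin{theorem}[Zeindler \cite{Z}]
\label{thm_main}
Let $S_n$ carry the Ewens measure with parameter $\theta>0$, let $f:S^1\to\C$ be real analytic and let $x\in S^1$. Assume that either
\begin{enumerate}
\item[(i)] $x$ is of finite type and every zero of $f$ is a root of unity, or
\item[(ii)] $x$ is a root of unity of order $p$ and $f(x^m)\neq0$ for $1\leq m\leq p$.
\end{enumerate}
Then $a:=\log|f|$ and $b:=\arg f$ belong to $L^2(\mu)$, and
\begin{align}
X_n:=\frac{w^n(f)(x)}{\sqrt{\log n}}-\theta\sqrt{\log n}\;m(f)(x)
\xrightarrow{d}\mathcal N\qquad(n\to\infty),
\end{align}
where $(\Re\mathcal N,\Im\mathcal N)$ is a centered, possibly degenerate, normal vector with covariance matrix
\begin{align}
\Sigma=\theta
\begin{pmatrix}
\int a^2\,d\mu & \int ab\,d\mu\\[2pt]
\int ab\,d\mu & \int b^2\,d\mu
\end{pmatrix}.
\end{align}
In particular, $\Re\mathcal N$ and $\Im\mathcal N$ have the covariance $\frac{\theta}{2}\Im\int(\log f)^2\,d\mu$, and they are independent exactly when this number vanishes.
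\end{theorem}

As in \cite{Z}, this contains the joint version of the theorem of \cite{HKOS}.

\begin{corollary}
Let $f(z)=1-z$ and let $x$ be of finite type. Then the real and the imaginary part of $w^n(f)(x)\big/\sqrt{\frac{\pi^2}{12}\theta\log n}$ converge jointly in distribution to two independent standard normal variables.
\end{corollary}

\begin{proof}
We have $\log(1-z)=-\sum_{k\geq1}z^k/k$ in $L^2(\mu)$. Hence $\log f$ and $(\log f)^2$ have integral $0$, while $|\log f|^2$ has integral $\pi^2/6$. Thus $m(f)(x)=0$ and $\Sigma$ is $\theta\pi^2/12$ times the identity matrix.
\end{proof}

\section{Preliminaries}
\label{sec_prelim}

In this section $t$ satisfies \eqref{eq_type}, and we put $t_m:=\{mt\}$ and $\delta:=1/(4\gamma)$. The Lebesgue measure of a set $I$ is denoted by $|I|$. Single points count as intervals.

\begin{lemma}
\label{lem_intervals}
Uniformly over all intervals $I\subset[0,1)$,
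\begin{align}
\frac1n\,\#\{1\leq m\leq n: t_m\in I\}=|I|+O(n^{-2\delta}).
\end{align}
\end{lemma}

\begin{proof}
By Dirichlet's approximation theorem there is a reduced fraction $r/q$ with $1\leq q\leq\sqrt n$ and $|qt-r|\leq n^{-1/2}$. Then \eqref{eq_type} gives $cq^{-\gamma}\leq n^{-1/2}$, so that $1/q=O(n^{-2\delta})$.

For $1\leq j\leq q$ we have $|jt-jr/q|\leq n^{-1/2}\leq1/q$. Modulo $1$, any block $t_{l+1},\dots,t_{l+q}$ is thus obtained from the $q$ equally spaced points $lt+jr/q$ by moving each of them by at most $1/q$. Consequently $q|I|+O(1)$ points of the block lie in $I$. We cut $t_1,\dots,t_n$ into such blocks and fewer than $q$ remaining points, and find $n|I|+O(n/q+q)$ points in $I$. Since $q\leq n/q$, the lemma follows.
\end{proof}

We call $G:[0,1)\to\R$ \emph{piecewise monotone} if it is monotone on each component of the complement of some finite set. Such a function may be unbounded.

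\begin{lemma}
\label{lem_averages}
Let $G$ be piecewise monotone and square integrable, and suppose that $G(t_m)=O(m^\delta)$. Then
\begin{align}
\frac1n\sum_{m=1}^n G(t_m)=\int_0^1G(s)\,ds+O(n^{-\delta}).
\end{align}
\end{lemma}

\begin{proof}
The positive and the negative part of $G$ satisfy the same assumptions, so let $G\geq0$. Put $M:=Kn^\delta$, where the constant $K>0$ is so large that $G(t_m)\leq M$ for all $m\leq n$. Each set $\{G>y\}$ is a disjoint union of intervals whose number is bounded independently of $y$. Lemma~\ref{lem_intervals} therefore gives
\begin{align*}
\frac1n\sum_{m=1}^nG(t_m)
&=\int_0^M\frac1n\,\#\{1\leq m\leq n:G(t_m)>y\}\,dy\\
&=\int_0^M\bigl|\{G>y\}\bigr|\,dy+O(Mn^{-2\delta})
=\int_0^1\min(G,M)\,ds+O(n^{-\delta}).
\end{align*}
It remains to note that $0\leq G-\min(G,M)\leq G^2/M$.
\end{proof}

\section{Auxiliary mean value theorem}
\label{sec_mean}

If the $C_m$ were independent Poisson variables with means $\theta/m$, the expectation in the next theorem would be exactly $e^\Lambda$.

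\begin{theorem}
\label{thm_mean}
Let $\theta>0$ and $\kappa:=\min(1,\theta)$. Let $z_1,\dots,z_n$ be complex numbers with $|z_m|\leq1$, and put
\begin{align}
d_m:=z_m-1,\qquad
\Lambda:=\theta\sum_{m=1}^n\frac{d_m}{m},\qquad
\eps:=\frac1n\sum_{m=1}^n|d_m|.
\end{align}
Then, with an implied constant depending only on $\theta$,
\begin{align}
\Phi:=\Et{\prod_{m=1}^n z_m^{C_m}}=e^\Lambda+O(\eps^\kappa).
\end{align}
\end{theorem}

\begin{proof}
We move from $1$ to $z_m$ along a straight line. For $0\leq\tau\leq1$, define polynomials $A_k(\tau)$ by
\begin{align}
\label{eq_gen}
\sum_{k\geq0}A_k(\tau)\,y^k=\exp\Bigl(\theta\sum_{m=1}^n\frac{1+\tau d_m}{m}\,y^m\Bigr).
\end{align}
The unit disc is convex, so $|1+\tau d_m|\leq1$. By \eqref{eq_cycle_index} we thus have $|A_k(\tau)|\leq h_k=A_k(0)$ for $k\leq n$, and $A_n(1)=h_n\Phi$. We put
\begin{align*}
H:=\frac{nh_n}{\theta},\qquad
P_m:=\frac{h_{n-m}}{H},\qquad
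\Psi(\tau):=\frac1H\sum_{k=0}^{n-1}A_k(\tau),
\end{align*}
and show that $\Psi(1)$ is close both to $\Phi$ and to $e^\Lambda$.

\smallskip
\underline{Step 1}: Differentiation in $y$.
Comparing the coefficients of $y^{n-1}$ in the derivative of \eqref{eq_gen} gives
\begin{align}
\label{eq_recurrence}
nA_n(\tau)=\theta\sum_{m=1}^n(1+\tau d_m)A_{n-m}(\tau).
\end{align}
We divide by $nh_n=\theta H$. For $\tau=0$ we get $\Psi(0)=1$, and for $\tau=1$ we get
\begin{align}
\label{eq_step1}
|\Phi-\Psi(1)|\leq\sum_{m=1}^n|d_m|\,P_m.
\end{align}

\underline{Step 2}: Differentiation in $\tau$.
From \eqref{eq_gen} we obtain $A_k'=\theta\sum_{m=1}^k\frac{d_m}{m}A_{k-m}$ for $k\leq n$. Summation over $k<n$ yields
\begin{align*}
\Psi'=\frac{\theta}{H}\sum_{m=1}^n\frac{d_m}{m}\sum_{0\leq k<n-m}A_k
=\Lambda\Psi-\theta\sum_{m=1}^n\frac{d_m}{m}\,\frac{A_{n-1}+\dots+A_{n-m}}{H}.
\end{align*}
Since $\Psi(0)=1$ and $\Re\Lambda\leq0$, it follows that
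\begin{align}
\label{eq_step2}
|\Psi(1)-e^\Lambda|
=\Bigl|\int_0^1e^{(1-\tau)\Lambda}\,(\Psi'-\Lambda\Psi)(\tau)\,d\tau\Bigr|
\leq\theta\sum_{m=1}^n|d_m|\,\frac{P_1+\dots+P_m}{m}.
\end{align}

\underline{Step 3}: The weights.
By \eqref{eq_h} and $\kappa\leq\theta$, there is a constant $K=K(\theta)$ with
\begin{align*}
P_m\leq\frac Kn\Bigl(\frac{n+1-m}{n}\Bigr)^{\kappa-1}.
\end{align*}
As $\kappa\leq1$, the right hand side is nondecreasing in $m$, so it also bounds the average $(P_1+\dots+P_m)/m$. We add \eqref{eq_step1} and \eqref{eq_step2} and write $j=n+1-m$, which gives
\begin{align}
\label{eq_weighted}
|\Phi-e^\Lambda|\leq(1+\theta)K\cdot\frac1n\sum_{j=1}^n|d_{n+1-j}|\Bigl(\frac jn\Bigr)^{\kappa-1}.
\end{align}
We may assume $\eps>0$. The terms with $j>\eps n$ contribute at most $\eps\cdot\eps^{\kappa-1}$ to the last average. Since $|d_m|\leq2$, the other terms contribute at most $2\int_0^\eps s^{\kappa-1}\,ds=2\eps^\kappa/\kappa$.
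\end{proof}

The following interpretation explains the choice of $\Psi$, but is not needed in the sequel. The cycle counts have the law of independent Poisson variables $Y_1,\dots,Y_n$ conditioned on the equation $\sum mY_m=n$. Step~1 deletes the cycle containing $1$, which has length $m$ with probability $P_m$. This turns the equation into the inequality $\sum mY_m<n$. An additional $m$-cycle always destroys the equation, but it destroys the inequality only with probability $P_1+\dots+P_m$. This is the gain in Step~2.

We also note that H\"older's inequality, applied to \eqref{eq_weighted}, gives the error term $O\bigl((\frac1n\sum|d_m|^q)^{1/q}\bigr)$ for each fixed $q>1/\kappa$. This is \cite[Theorem~1.3]{Za1}.

\section{Proof of the main Theorem~\ref{thm_main}}
\label{sec_proof}

We fix $\xi\in\C$ and consider the real valued function
\begin{align}
u:=\Re(\bar\xi\log f)=a\Re\xi+b\Im\xi.
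\end{align}
Under either assumption of the theorem, $f(x^m)\neq0$ for all $m\geq1$, so that $u_m:=u(x^m)$ is defined. From now on, implied constants may depend on $\theta$, $f$, $x$ and $\xi$.

\begin{lemma}
\label{lem_moments}
Assume (i) or (ii), and let $g$ be one of the functions $u$, $|u|$, $u^2$, $|u|^3$. Then $g\in L^1(\mu)$ and, for some $\delta>0$,
\begin{align}
\label{eq_average}
g_n:=\frac1n\sum_{m=1}^ng(x^m)=\int g\,d\mu+O(n^{-\delta}).
\end{align}
\end{lemma}

The theorem follows quickly from this lemma, whose proof is given afterwards.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The lemma with $\xi=1$ and $\xi=i$ shows that $a,b\in L^2(\mu)$. Put $L:=\log n$. For the four functions $g$ of the lemma, partial summation gives
\begin{align}
\label{eq_log_average}
\sum_{m=1}^n\frac{g(x^m)}{m}=g_n+\sum_{k=1}^{n-1}\frac{g_k}{k+1}=L\int g\,d\mu+O(1).
\end{align}
We apply Theorem~\ref{thm_mean} with $z_m:=\exp(iu_m/\sqrt L)$. As $|z_m-1|\leq|u_m|/\sqrt L$, we have $\eps=O(L^{-1/2})$ by \eqref{eq_average}. Taylor's formula and \eqref{eq_log_average} give
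\begin{align*}
\Lambda
&=\theta\sum_{m=1}^n\frac1m\left(\frac{iu_m}{\sqrt L}-\frac{u_m^2}{2L}+O\Bigl(\frac{|u_m|^3}{L^{3/2}}\Bigr)\right)\\
&=i\theta\sqrt L\int u\,d\mu-\frac\theta2\int u^2\,d\mu+O(L^{-1/2}).
\end{align*}
Now $\Re(\bar\xi X_n)=L^{-1/2}\sum_{m=1}^nu_mC_m-\theta\sqrt L\int u\,d\mu$, and therefore
\begin{align*}
\Et{e^{i\Re(\bar\xi X_n)}}
=e^{-i\theta\sqrt L\int u\,d\mu}\,\bigl(e^\Lambda+O(L^{-\kappa/2})\bigr)
\longrightarrow\exp\Bigl(-\frac\theta2\int u^2\,d\mu\Bigr).
\end{align*}
As a function of $(\Re\xi,\Im\xi)$, the limit is the characteristic function of the centered normal law with covariance matrix $\Sigma$. Since $\xi$ was arbitrary, L\'evy's continuity theorem gives $X_n\xrightarrow{d}\mathcal N$. The last assertions hold because $ab=\frac12\Im\bigl((\log f)^2\bigr)$, and because jointly normal variables are independent exactly when they are uncorrelated.
\end{proof}

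\begin{proof}[Proof of Lemma~\ref{lem_moments}]
Under (ii), the sequence $g(x^m)$ has period $p$ and its mean over a period is $\int g\,d\mu$. Hence \eqref{eq_average} holds with $\delta=1$.

Assume (i), and write $x=e^{2\pi it}$, $F(s):=f(e^{2\pi is})$ and $v(s):=\Re\bigl(\bar\xi\log F(s)\bigr)$. A real analytic function on $\R$ either vanishes identically or has only finitely many zeros in $[0,1]$, each of finite order. The function $F$ is of the second kind, and we set $v:=0$ at its zeros. It suffices to check the assumptions of Lemma~\ref{lem_averages} for $G=v$, $|v|$, $v^2$ and $|v|^3$.

\smallskip
\underline{Growth}.
Choose integers $N,k\geq1$ such that all zeros of $F$ lie in $\frac1N\Z$ and have order at most $k$. Then $|F(s)|\geq c'\norm{Ns}^k$ for some $c'>0$. Since $F$ and $\arg F$ are bounded and $\norm{Ns}\leq\frac12$, we get
\begin{align*}
v(s)=O\Bigl(\log\frac{1}{\norm{Ns}}\Bigr).
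\end{align*}
Thus every positive power of $|v|$ is integrable on $[0,1)$. Moreover $\norm{Nt_m}\geq c(Nm)^{-\gamma}$ by \eqref{eq_type}, so that $v(t_m)=O(\log(2m))$.

\smallskip
\underline{Monotonicity}.
Each of the functions $F$, $\Im F$ and $\Re(\bar\xi F'\bar F)$ is real analytic. We cut $[0,1]$ at the zeros of those among them that do not vanish identically. On each of the finitely many open intervals so obtained, $F$ is either nowhere real, or real and of constant sign. In both cases $\log F$ is differentiable there with derivative $F'/F$, and
\begin{align*}
v'=\frac{\Re(\bar\xi F'\bar F)}{|F|^2}
\end{align*}
does not change sign. So $v$ is piecewise monotone. It changes sign at most once on each of these intervals, and hence $|v|$, $v^2$ and $|v|^3$ are piecewise monotone as well.
\end{proof}

\end{document}
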